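# Beyond Treewidth: The Exact Size Exponent of Refinement Layers for Quantifier-Free Real Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The Disjunctive Refinement Layer (DRL) of Stoian and Giunchiglia makes a generative model comply with any satisfiable set of disjunctions of linear inequalities. It is built by variable elimination, and its size can explode. Over finite domains treewidth predicts this explosion, but over the reals it does not. We identify the parameter that does.

A *schema* records which features may share an inequality and which may share a constraint. To every schema and variable ordering we assign an integer $w$, the *arithmetic width*. We prove that, for each fixed schema and ordering, the smallest DRL for $m$ inequalities has worst-case size $\Theta(m^w)$. The lower bound is unconditional and covers every way of writing the eliminated formulas as constraints over the original features. The upper bound comes from a new compiler that runs in time $N^{O(w)}$ on inputs of length $N$. The same time suffices for exact weighted model integration with polynomial weights on a bounded domain.

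Consequently, a class of schemas has polynomial-size DRLs exactly when both its treewidth and the size of its *sum trees* are bounded. For recursively enumerable classes, and assuming $\mathrm{FPT}\ne\mathrm{W}[1]$, this condition also characterises polynomial-time satisfiability and integration. Under the Exponential Time Hypothesis, the product of the two parameters is the optimal worst-case exponent for satisfiability, up to a constant factor.

## 1 Introduction

Generators of tabular data often produce rows that contradict known facts about the domain. Stoian et al. (2024) prevent this with an output layer when the facts are linear inequalities. Stoian and Giunchiglia (2025) extend the guarantee to quantifier-free linear real arithmetic (QFLRA), whose solution sets can be non-convex and disconnected. Their Disjunctive Refinement Layer (DRL) fixes the features one at a time, giving each the nearest value that can still be completed to a valid row.

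To know which values can be completed, the layer stores the projection of the solution set onto every prefix of the variable ordering. Its authors observe that these projections may contain a non-polynomial number of constraints. This leaves three questions open. Which background knowledge has a small layer? Which ordering gives the smallest one? When the layer is large, could a different method do better?

Over finite domains, the answers are given by the treewidth of the graph of feature interactions (Dechter, 1999; Grohe, 2007; Marx, 2010). Over the reals, treewidth is not enough.

**Example 1.** Let $x_1,\dots,x_D$ be account balances. Require $x_D\in A_D$ and $x_j-x_{j+1}\in A_j$ for $j<D$, where each $A_j$ is a list of $M$ amounts. The interaction graph is a path, yet the feasible values of $x_1$ can be $M^D$ isolated points. Now suppose instead that every constraint relates $x_1$ to one other feature, so that the graph is a star. With $m$ inequalities in total, the feasible values of $x_1$ form $O(m^2)$ intervals, whatever $D$ is. Both graphs have treewidth one.

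Along the path, independent choices add up inside one real number. We show that the structures along which this can happen are certain trees of variables, which we call *sum trees*. The classical induced width counts the variables on the boundary of an eliminated set. Weighting each of them by the largest sum tree that it can root inside that set gives the exact exponent.

**Main contributions:**

1. For every fixed schema and ordering, we determine the worst-case size of the smallest DRL up to a constant factor (Corollary 3.6). We give a compiler that attains it and an algorithm that finds an ordering of least width.
2. We show that the same width bounds the cost of exact weighted model integration with polynomial weights (Theorem 4.1).
3. We characterise the classes of schemas that have polynomial-size DRLs. For recursively enumerable classes, and unless $\mathrm{FPT}=\mathrm{W}[1]$, no other class admits any compliant layer that can be built and evaluated in polynomial time (Theorem 4.2).
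4. Under the Exponential Time Hypothesis, we prove lower bounds on the exponent of every satisfiability algorithm (Theorem 4.3).

## 2 Problem Definition and Notation

Let $\mathcal X=\{x_1,\dots,x_D\}$ be real variables. An *inequality* is $f\ge0$, where $f$ is an affine form with rational coefficients. A *constraint* is a disjunction of inequalities. A finite set $\Pi$ of constraints is read as a conjunction, and $\Omega(\Pi)$ is its solution set. We assume that input constraints are non-empty and input forms are non-constant. We write $m\ge1$ for the number of occurrences of inequalities in $\Pi$, and $N\ge D$ for its length in bits.

Fix an ordering $\pi$ and rename the variables so that it is $x_1;\dots;x_D$. A *compilation* of $\Pi$ along $\pi$ is a sequence $\Pi_1,\dots,\Pi_D$ in which $\Pi_i$ is a set of constraints over $x_1,\dots,x_i$ and

$$\Pi_i\;\equiv\;\exists x_{i+1}\cdots\exists x_D\;\Pi .$$

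Its *size* is its total number of inequalities. We write $\operatorname{size}(\Pi,\pi)$ for the least size of a compilation.

Given a sample $\tilde x$, the DRL substitutes its first $i-1$ outputs into $\Pi_i$. It then outputs the solution for $x_i$ nearest to $\tilde x_i$, breaking ties to the right. This map depends only on the sets $\Omega(\Pi_i)$. Every compilation therefore gives the same map, with the satisfaction and optimality guarantees proved by Stoian and Giunchiglia (2025).

A *schema* is a pair $\Sigma=(\mathcal A,\mathcal B)$ of families of subsets of $\mathcal X$, with $\mathcal A\subseteq\mathcal B$. Both families contain all singletons and are closed under taking subsets. We say that $\Pi$ *fits* $\Sigma$ if

- the variables of each inequality form a set in $\mathcal A$, and
- the variables of each constraint form a set in $\mathcal B$.

Two families are needed because a rule such as $x_1\le5\lor x_2\ge3$ links two features without doing arithmetic on them.

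The *primal graph* $G$ has the two-element sets of $\mathcal B$ as its edges, and $\operatorname{tw}(\Sigma)$ is its treewidth. For $C\subseteq\mathcal X$, the *boundary* $\partial C$ is the set of variables outside $C$ that have a neighbour in $C$.

## 3 Arithmetic Width

A *sum tree* is a rooted tree whose nodes are distinct variables, such that every node together with its children forms a set in $\mathcal A$. A single inequality can thus compare a node with the sum of its children. When no set in $\mathcal A$ has more than two elements, sum trees are paths.

Let $t(\Sigma)$ be the largest number of nodes of a sum tree. For $v\notin C$, let $t(v,C)\ge1$ be the largest number of nodes of a sum tree with root $v$ and all other nodes in $C$. Define

$$\operatorname{cost}(C)=\sum_{v\in\partial C}t(v,C).$$

The trees for different roots are allowed to overlap. We first eliminate one connected set of variables and then treat a whole ordering.

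### 3.1 Single Component Case

Let $\Pi$ fit $\Sigma$, and let $C$ be connected in $G$. Let $\Gamma_C$ be the set of constraints of $\Pi$ that mention a variable of $C$. All their variables lie in $C\cup\partial C$. Eliminating $C$ produces the set

$$P_C=\{y\in\mathbb R^{\partial C}:\ (y,z)\text{ satisfies }\Gamma_C\text{ for some }z\in\mathbb R^C\}.$$

A *circuit* is an inclusion-minimal set of forms of $\Gamma_C$ whose coefficient vectors on $C$ are linearly dependent. Each circuit has a linear combination that cancels $C$, unique up to scale. We fix a scale and call this combination a *wall* if it is not constant.

**Lemma 3.1.** *The set $P_C$ is closed, and whether $y\in P_C$ depends only on the signs of the walls at $y$. A wall in which $v\in\partial C$ occurs comes from a circuit with at most $t(v,C)$ forms. Hence $v$ occurs in at most $m^{t(v,C)}$ walls.*

Walls are computed directly from the input forms. This avoids the repeated squaring of the number of inequalities that occurs in step-by-step elimination.

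**Lemma 3.2.** *Let $k=|\partial C|$. Then $P_C$ is defined by at most $4\cdot12^k\,k!\;m^{\operatorname{cost}(C)}$ constraints, each with at most $k+1$ inequalities.*

It may seem wasteful to add up the sizes of overlapping trees. However, disjunctions allow the variables of $C$ to choose which tree they serve.

**Lemma 3.3.** *Suppose $\partial C\ne\emptyset$, and let $M\ge2$ be an integer. There is a set $\Pi^C$ over $C\cup\partial C$ that fits $\Sigma$ and has $O(D^2M)$ inequalities, such that eliminating $C$ from it yields*

$$\bigvee_{v\in\partial C}\Big(v\in\{0,1,\dots,M^{t(v,C)}-1\}\Big).\tag{1}$$

The complement of (1) has more than $M^{\operatorname{cost}(C)}$ connected components. The points violating one constraint form a convex set, so each component needs its own constraint. The three lemmas are proved in Appendices A–C.

### 3.2 General Case

For the ordering $\pi=x_1;\dots;x_D$, let $C_i$ be the component of $x_i$ in the subgraph of $G$ induced by $x_i,\dots,x_D$. The *arithmetic width* of the ordering, and that of the schema, are

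$$w(\Sigma,\pi)=\max\{1,\operatorname{cost}(C_1),\dots,\operatorname{cost}(C_D)\},\qquad w(\Sigma)=\min_\pi w(\Sigma,\pi).$$

**Theorem 3.4.** *Let $\Pi$ fit $\Sigma$, and let $w=w(\Sigma,\pi)$. A compilation along $\pi$ can be computed in time $N^{O(w)}$. Each $\Pi_i$ in it consists of constraints of $\Pi$ and at most $4D(12wm)^w$ further constraints, each with at most $w+1$ inequalities.*

**Example 2.** Take $D=2$ and the constraints $x_2\ge r_0$, $x_2\le l_0$ and $(x_2\le l_j\lor x_2\ge r_j)$ for $j=1,\dots,n$, where the $l_j$ and $r_j$ are generic affine functions of $x_1$. Run as stated, without redundancy removal, the original DRL compiler derives

$$(r_0\le l_{j_1})\lor(r_{j_1}\le l_{j_2})\lor\dots\lor(r_{j_n}\le l_0)$$

for each of the $n!$ permutations. Theorem 3.4 gives the same map with $O(n^2)$ inequalities.

For the lower bound, a single instance is hard for all orderings at once.

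**Theorem 3.5.** *For every schema $\Sigma$ and integer $M\ge2$, there is a satisfiable $\Pi$ that fits $\Sigma$, has $O(2^DD^2M)$ inequalities, and has the following properties for every ordering $\pi$.*

1. *In every compilation along $\pi$, some $\Pi_i$ has at least $M^{w(\Sigma,\pi)}$ constraints.*
2. *The projection of $\Omega(\Pi)$ onto some prefix of $\pi$ is not a Boolean combination of fewer than $M^{(t(\Sigma)+1)/2}$ distinct linear inequalities.*

*The variables in $\Pi$ have coefficients in $\{-1,0,1\}$, and the constants are integers with $O(D\log M)$ bits.*

Part 2 also applies to decision diagrams and Boolean circuits over linear inequalities. The proofs are in Appendices D and E. Taking $M$ proportional to $m$ gives the main result.

**Corollary 3.6.** *Fix a schema $\Sigma$ and an ordering $\pi$. Let $\Pi$ range over the sets that fit $\Sigma$ and have at most $m$ inequalities. As $m\to\infty$,*

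$$\max_\Pi\ \operatorname{size}(\Pi,\pi)=\Theta\big(m^{w(\Sigma,\pi)}\big),\qquad \max_\Pi\ \min_{\pi'}\ \operatorname{size}(\Pi,\pi')=\Theta\big(m^{w(\Sigma)}\big).$$

The width is controlled by two simpler parameters, and it can be minimised within the time bound for compilation.

**Proposition 3.7.** *Every schema satisfies*

$$\max\Big\{\operatorname{tw}(\Sigma),\ \frac{t(\Sigma)+1}2\Big\}\ \le\ w(\Sigma)\ \le\ t(\Sigma)\cdot\max\{1,\operatorname{tw}(\Sigma)\}.$$

*Given $\Pi$, an ordering of least width for the smallest schema $\Sigma$ that $\Pi$ fits can be found in time $N^{O(w(\Sigma))}$.*

The proof is in Appendix F.

**Example 3 (Example 1, cont'd).** Let $D\ge2$.

- If all constraints are binary, $\mathcal A=\mathcal B$, and $G$ is a tree of radius $r$, then $w(\Sigma)=r+1$. This is $2$ for the star and $\lfloor D/2\rfloor+1$ for the path.
- If every inequality has one variable and $G$ has an edge, then $w(\Sigma,\pi)$ is the classical induced width.
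- If any two variables may share an inequality, every ordering has width $\max_j(D-j)(j+1)=\lfloor(D+1)^2/4\rfloor$.
- The running example of Stoian and Giunchiglia (2025) has the constraints $x_5\ge x_1$, $(x_5\le x_2\lor x_5\ge x_3)$ and $x_5\le x_4$. Its schema has width $9$ under $x_1;\dots;x_5$, and width $3$ when $x_5$ is moved to the front.

## 4 Complexity Analysis

We now turn to tasks and algorithms other than compilation. Section 4.1 treats integration, Section 4.2 classifies the tractable schemas, and Section 4.3 bounds the exponent of any algorithm from below.

### 4.1 Exact Integration and Sampling

The DRL moves invalid samples to the boundary of $\Omega(\Pi)$. An alternative is to condition a density on $\Omega(\Pi)$, which requires *weighted model integration* (Belle et al., 2015).

Assume that $\Pi$ contains a constant lower bound and a constant upper bound for each variable. Attach to each occurrence of an inequality $f\ge0$ two rational polynomials $p_f^+$ and $p_f^-$ in the variables of its constraint. Let $\rho(x)$ be the product, over all occurrences, of $p_f^+(x)$ if $f(x)\ge0$ and of $p_f^-(x)$ otherwise. Tautologies $f\ge0\lor -f\ge0$ can be added to carry further weights. The length $N$ now includes the polynomials, with their degrees written in unary.

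**Theorem 4.1.** *If such a weighted set $\Pi$ fits $\Sigma$, then $Z=\int_{\Omega(\Pi)}\rho$ can be computed exactly in time $N^{O(w(\Sigma,\pi))}$. Suppose also that $\rho\ge0$ on $\Omega(\Pi)$ and $Z>0$. Then, for the density $\rho/Z$ on $\Omega(\Pi)$, the algorithm returns the conditional density of each $x_i$ given its predecessors, as a ratio of piecewise polynomials.*

Drawing the features in order from these one-dimensional densities samples the conditioned distribution in one pass, with no rejections and no mass on the boundary. The proof is in Appendix G.

### 4.2 The Tractable Classes

**Theorem 4.2.** *Let $\mathcal C$ be a class of schemas, and consider the inputs that fit some member of $\mathcal C$. The following statements are equivalent.*

- *(a) $w(\Sigma)$ is bounded on $\mathcal C$.*
- *(b) Both $\operatorname{tw}(\Sigma)$ and $t(\Sigma)$ are bounded on $\mathcal C$.*
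- *(c) Every input has a compilation of size $N^{O(1)}$ along some ordering.*

*They imply each statement below. If $\mathcal C$ is recursively enumerable and $\mathrm{FPT}\ne\mathrm W[1]$, then each statement below also implies them.*

- *(d) Satisfiability is decidable in polynomial time.*
- *(e) For satisfiable $\Pi$, some layer with outputs in $\Omega(\Pi)$ can be built, and evaluated on rational samples, in polynomial time.*
- *(f) Weighted model integration, as in Section 4.1, takes polynomial time.*
- *(g) Satisfiability is decidable in polynomial time even when the forms $f$ are polynomials, with degrees written in unary.*

Under these assumptions, whenever any compliant layer is available in polynomial time for a class, so is the DRL with a suitable ordering. The proof is in Appendix H.

### 4.3 Optimality of the Exponent

The Exponential Time Hypothesis (ETH) asserts that, for some $\varepsilon>0$, 3-SAT on $n$ variables cannot be decided in time $O(2^{\varepsilon n})$.

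**Theorem 4.3.** *Assume ETH. There is an absolute constant $\delta>0$ with the following properties.*

1. *For every fixed schema $\Sigma$ with $t(\Sigma)\ge1/\delta$, satisfiability cannot be decided in time $O(N^{\delta t(\Sigma)})$.*
2. *For all positive integers $a,b$ with $ab\ge1/\delta$, there is a schema with $\operatorname{tw}\le3a$ and $t\le2b$ for which satisfiability cannot be decided in time $O(N^{\delta ab})$.*
3. *On a recursively enumerable class of unbounded width, satisfiability cannot be decided in time $g(\Sigma)\,N^{o(\sqrt{w/\log w})}$ for any function $g$, where $w=w(\Sigma)$.*

By part 2, the product in the running time $N^{O(t\cdot\operatorname{tw})}$ is necessary. The square root in part 3 cannot be replaced by a larger power. Indeed, the complete schema has width about $D^2/4$, while listing the sign vectors of the input forms decides satisfiability in time $N^{O(D)}$. The proof is in Appendix I.

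## 5 Related Work

Our results connect constraint layers with the structural theory of constraint satisfaction.

**Neuro-symbolic layers.** The layer studied here is due to Stoian and Giunchiglia (2025) and builds on Stoian et al. (2024). Pal and Li (2026) enforce disjunctions through convexified optimisation layers. Kurscheidt et al. (2025) normalise a polynomial density over the solution set, which requires integrals like those in Section 4.1.

**Variable elimination.** Restricting Fourier–Motzkin elimination to combinations of minimal support is classical (Kohler, 1967). Weispfenning (1988) bounds linear quantifier elimination in terms of the number of variables and quantifier alternations. Brown and Davenport (2007) give instances of cylindrical algebraic decomposition that are hard for every ordering. Li et al. (2021) analyse that decomposition along an elimination tree, an idea that we use for Theorem 4.2(g). Wu et al. (2026) show that constant treewidth makes both elimination procedures singly exponential on conjunctions. To our knowledge, no earlier work determines the exponent for each structure and ordering.

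**Structural tractability.** Grohe et al. (2001), Grohe (2007) and Marx (2010) treat finite domains, and we use their lower bounds. Zeng and Van den Broeck (2019) and Zeng et al. (2020) integrate over tree-shaped primal graphs in time exponential in the diameter. The latter paper also proves hardness for paths, and for treewidth two with logarithmic diameter. Dabrowski et al. (2021) study disjunctive temporal constraints of bounded treewidth. Encoding subset sum along a path or tree of real variables is known from this literature. Lemma 3.1 supplies a converse: sum trees account for every large circuit. Theorem 4.2 then covers arbitrary recursively enumerable classes, including tractable ones with cycles and unbounded diameter.

## 6 Conclusions

Arithmetic width is the exact worst-case size exponent of the DRL for every schema and ordering. Under the assumptions of Theorem 4.2, bounded width is also the limit of polynomial-time satisfiability and integration.

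The results have three limits. They are worst-case statements over all constraints that fit a schema, so particular instances can be much easier. The exact exponent concerns compilations into constraints without auxiliary variables. For arbitrary satisfiability algorithms, our bounds leave the exponent between order $\sqrt{w/\log w}$ and order $w$, and determining it for each schema remains open.

## 7 Reproducibility Statement

This paper is theoretical and reports no experiments. The appendices contain the proofs and state each external theorem where it is used.

## A Proof of Lemma 3.1

**Signs.** Choosing one inequality from each constraint of $\Gamma_C$ gives a polyhedron. The set $P_C$ is the union of the projections of these finitely many polyhedra, so it is closed.

Fix one choice. By Farkas' lemma, $y$ lies in its projection exactly when $\sum_f\lambda_ff\ge0$ at $y$ for every $\lambda\ge0$ that cancels the variables of $C$. These vectors $\lambda$ form a pointed cone, so it suffices to test its extreme rays. The support of an extreme ray is a circuit: otherwise a small multiple of a dependency with smaller support could be both added and subtracted. Each test is therefore constant or a sign condition on a wall.

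**Circuits give sum trees.** Suppose $v$ occurs in the wall of a circuit $F$. Then $v$ occurs in some member of $F$, which we call $f_v$.

Consider the coefficient matrix with rows $F$ and columns $C$. It has rank $|F|-1$, and the rows other than $f_v$ are independent. Choose a set $U\subseteq C$ of $|F|-1$ columns on which these rows form a nonsingular matrix. The columns in $U$ span all the columns. A nonzero term of the determinant gives a bijection $u\mapsto f_u$ from $U$ to $F\setminus\{f_v\}$ such that $u$ occurs in $f_u$.

Draw an arc from $u\in U\cup\{v\}$ to $u'\in U$ whenever $u'$ occurs in $f_u$. Let $R\subseteq U$ be the set reachable from $v$. On the columns $U$, the $|R|+1$ rows $f_u$ with $u\in R\cup\{v\}$ are supported in $R$. They are thus dependent on $U$, and hence on $C$. Minimality of $F$ forces $R=U$.

Take a search tree from $v$ in this digraph. Each node $u$ and all its children occur in $f_u$, so they form a set in $\mathcal A$. We have found a sum tree with $|F|$ nodes, and so $|F|\le t(v,C)$.

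Finally, there are at most $m^{t(v,C)}$ non-empty sets of at most $t(v,C)$ forms. ∎

## B Proof of Lemma 3.2

Homogenise the walls with a new coordinate $y_0$, and add the $k+1$ coordinate forms of $\mathbb R^{k+1}$. A *face* is the set of all points at which these forms take one given, realisable sign vector. Faces are relatively open cones with pointed closures, and their closures form a complete fan.

Write $\tau<\sigma$ if $\tau\ne\sigma$ and $\tau$ lies in the closure of $\sigma$. A *chain* is an increasing sequence of nonzero faces. We count the chains and then construct at most one constraint for each.

**Counting chains.** Call a set of forms other than $y_0$ *independent* if their coefficient vectors on $\partial C$ are linearly independent. A nonzero term of a maximal nonzero minor matches such forms to distinct variables that occur in them. By Lemma 3.1, the number of independent sets is at most

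$$\prod_{v\in\partial C}\big(2+m^{t(v,C)}\big)\le3^km^{\operatorname{cost}(C)}.$$

A maximal chain has one face in each dimension $1,\dots,k+1$. Their linear spans form a flag $\mathbb R^{k+1}=L_0\supset L_1\supset\dots\supset L_k$. For $s=1,\dots,k$, choose one of our forms that vanishes on $L_s$ but not on $L_{s-1}$, taking $y_0$ whenever possible.

The chosen forms are linearly independent and determine the flag. If $y_0$ is in their span, then it was chosen, at the first step where it vanishes on $L_s$. Hence the chosen forms other than $y_0$ are an independent set in the above sense. There are therefore at most $k!\,3^km^{\operatorname{cost}(C)}$ flags.

Given a face and the span of the next face, there are at most two choices for the next face. Starting from the origin, each flag thus comes from at most $2^{k+1}$ maximal chains. Every chain lies in a maximal one, and each maximal chain has at most $2^{k+1}$ subchains. The number of chains is at most $4\cdot12^kk!\,m^{\operatorname{cost}(C)}$.

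**Bad faces.** Choose a rational point $p(\sigma)$ in each nonzero face $\sigma$. Call $\sigma$ *bad* if $y_0>0$ on it and its points $(1,y)$ have $y\notin P_C$. This is well defined by Lemma 3.1.

Let $\operatorname{St}(\sigma)$ be the open convex cone on which every form that is nonzero on $\sigma$ has the same sign as on $\sigma$. If $\sigma$ is bad, then every $q\in\operatorname{St}(\sigma)$ lies in a bad face. To see this, note that $p(\sigma)+\eta q$ lies in the face of $q$ for every $\eta>0$. For small $\eta$ it represents a point outside $P_C$, because $P_C$ is closed.

**One constraint per chain.** Let $\tau_1<\dots<\tau_j=\sigma$ be a chain with $\sigma$ bad, and put $p_s=p(\tau_s)$. These points are linearly independent. Let $e=k+1-j$. Choose rational vectors $u_0,\dots,u_e$ that sum to zero and span a complement of the span of the $p_s$. For small rational $\eta>0$, the vectors

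$$p_1,\ \dots,\ p_{j-1},\quad p_j+\eta u_0,\ \dots,\ p_j+\eta u_e$$

form a basis of $\mathbb R^{k+1}$, and the last $e+1$ of them lie in $\operatorname{St}(\sigma)$.

Let $K$ be the open cone of strictly positive combinations of this basis. The first $j-1$ vectors lie in the closure of $\sigma$, so $K\subseteq\operatorname{St}(\sigma)$. Also, $K$ contains every strictly positive combination of $p_1,\dots,p_j$. If $\lambda_0,\dots,\lambda_k$ is the dual basis, then the constraint

$$\lambda_0(1,y)\le0\ \lor\ \dots\ \lor\ \lambda_k(1,y)\le0$$

is violated exactly when $(1,y)\in K$. Hence it holds throughout $P_C$.

It remains to show that every $y\notin P_C$ violates one of these constraints. The point $(1,y)$ lies in a bad face $\sigma$. Subtract from it the largest multiple of $p(\sigma)$ that keeps it in the closure of $\sigma$. This multiple is positive and finite, and the remainder lies in a smaller face. Repeating until the remainder is zero writes $(1,y)$ as a strictly positive combination along a chain ending in $\sigma$. The constraint of that chain excludes $y$. ∎

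## C Proof of Lemma 3.3

We use two constructions, both of which are needed again later.

**Sum construction.** For a set $A=\{a_1<\dots<a_n\}$, the condition $f\in A$ is expressed with $2n$ inequalities: $f\ge a_1$, $f\le a_n$, and $(f\le a_s\lor f\ge a_{s+1})$ for $s<n$.

Given a sum tree with nodes $u_0,\dots,u_{k-1}$ and non-empty finite sets $A_0,\dots,A_{k-1}$, impose

$$u_s-\sum_{u\text{ child of }u_s}u\ \in\ A_s\qquad(0\le s<k).$$

These constraints fit the schema. Each choice of elements $a_s\in A_s$ gives exactly one solution, in which every node equals the sum of the elements chosen in its subtree. The root therefore ranges over exactly $A_0+\dots+A_{k-1}$.

**Union construction.** Let $W$ be connected in $G$, and let $I_q=[\alpha_q,\beta_q]$, for $q=1,\dots,r$, be disjoint intervals with integer endpoints. Let $\Delta_1,\dots,\Delta_r$ be sets of constraints that fit $\Sigma$. Suppose that each of their constraints $\Psi$ has a *guard*: a variable $u\in W$ that, together with the variables of $\Psi$, forms a set in $\mathcal B$. We claim that

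$$\bigcup_q\big(\Omega(\Delta_q)\cap\{u\in I_q\text{ for all }u\in W\}\big)\tag{2}$$

is defined by constraints that fit $\Sigma$. If $\Delta_q$ has $m_q$ inequalities, then $O(r|W|)+3\sum_qm_q$ inequalities suffice.

Write $\operatorname{out}_q(u)$ for $u\le\alpha_q-1\lor u\ge\beta_q+1$, and impose:

- $u\in\bigcup_qI_q$ for each $u\in W$, using two bounds and one constraint per gap;
- $\operatorname{out}_q(u)\lor u'\ge\alpha_q$ and $\operatorname{out}_q(u)\lor u'\le\beta_q$, for each $q$ and each edge $uu'$ of a spanning tree of $W$;
- $\operatorname{out}_q(u)\lor\Psi$ for each $\Psi\in\Delta_q$, where $u$ is its guard.

The first two groups put all of $W$ into a common interval $I_q$. The third group then enforces exactly $\Delta_q$. This proves the claim.

**The instance.** Let $R=M^D$ and $\partial C=\{v_1,\dots,v_r\}$. For each $q$, take a sum tree with root $v_q$ that attains $t(v_q,C)$, and apply the sum construction with $A_s=M^s\cdot\{0,\dots,M-1\}$. The root ranges over $\{0,\dots,M^{t(v_q,C)}-1\}$, and every node takes values in $[0,R]$. Obtain $\Delta_q$ by replacing each non-root variable $u$ with $u-2qR$.

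Apply the union construction with $W=C$ and $I_q=[2qR,(2q+1)R]$. Guards exist, because each constraint either mentions a variable of $C$ or mentions only $v_q$, which has a neighbour in $C$. Call the result $\Pi^C$.

It has $O(D^2M)$ inequalities, and eliminating $C$ from (2) gives (1). In all its solutions, the variables of $C$ lie in $[0,(2D+1)R]$. ∎

## D Proof of Theorem 3.4

Passing to a smaller schema can only shrink the sets $C_i$, their boundaries and the sum trees. We may therefore take $\Sigma$ to be the smallest schema that $\Pi$ fits. Deleting a leaf from a sum tree leaves a sum tree. Thus every $t(v,C_i)$ can be computed in time $N^{O(w)}$ by trying trees of increasing size.

Each component of $C_i\setminus\{x_i\}$ equals $C_j$, where $x_j$ is its first variable. Call such an index $j$ a *child* of $i$. Then $\partial C_j\subseteq\partial C_i\cup\{x_i\}$.

Let $B_i$ be the set of constraints of $\Pi$ whose last variable is $x_i$. The variables of a constraint are pairwise adjacent. So $\Gamma_{C_i}$ is the disjoint union of $B_i$ and the sets $\Gamma_{C_j}$ over the children $j$, and

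$$P_{C_i}\ \equiv\ \exists x_i\Big(B_i\wedge\bigwedge_{j\text{ child of }i}P_{C_j}\Big).\tag{3}$$

For $i=D,\dots,1$, construct the constraints of Lemma 3.2 for $P_{C_i}$ as follows.

1. List the walls by examining all sets of at most $w$ forms of $\Gamma_{C_i}$. By Cramer's rule, their coefficients have $N^{O(1)}$ bits.
2. List the faces of Appendix B, with a rational point in each. To do so, insert the forms one at a time and test each extended sign vector by linear programming. No stage has more faces than the last one, which has $N^{O(w)}$.
3. Decide which faces are bad by substituting their dehomogenised points into (3), using the constraints already built for the children. This leaves a problem in one variable. It is satisfiable exactly when it holds at $0$ or at a root of one of its non-constant forms.
4. List the chains that end in bad faces, and write down their constraints.

Earlier outputs are used only for the yes-or-no decisions of step 3, so coefficient lengths do not accumulate. The total time is $N^{O(w)}$.

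Let $\Pi_i$ consist of the constraints of $\Pi$ over $x_1,\dots,x_i$, together with the constraints for $P_C$ for every component $C$ of the graph induced by $x_{i+1},\dots,x_D$. Each such component is some $C_j$, and no constraint of $\Pi$ meets two of them. Hence $\Pi_i$ defines the required projection. There are at most $D$ components, and each has $|\partial C|\le\operatorname{cost}(C)\le w$. Lemma 3.2 gives the stated bounds. ∎

## E Proof of Theorem 3.5

Suppose first that $G$ has an edge. Put $R=M^D$ and $K=(2D+2)R$.

For each component $W$ of $G$ with at least two variables, list its connected subsets $C^1,C^2,\dots$ that have non-empty boundary. Let $\Delta_q$ be $\Pi^{C^q}$ with every variable $u$ replaced by $u-qK$. Apply the union construction to $W$ with

$$I_q=[qK,\ qK+(2D+1)R].$$

Let $\Pi$ be the conjunction of the results over all $W$. It is satisfiable, and it has the stated size and coefficients.

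Fix an ordering and a set $C_i$ with non-empty boundary, say $C_i=C^q\subseteq W$. Consider the projection of $\Omega(\Pi)$ onto $x_1,\dots,x_{i-1}$, a prefix that includes $\partial C_i$. Fix the coordinates outside $W$ at their values in some solution, and let those in $W$ range over $I_q$. By (2) and Lemma 3.3, a point of this box lies in the projection exactly when

$$v-qK\in\{0,\dots,M^{t(v,C_i)}-1\}\quad\text{for some }v\in\partial C_i.\tag{4}$$

**Part 1.** Choose $C_i$ of maximum cost. Consider the points of the box with

$$v-qK\in\{\tfrac12,\tfrac32,\dots,M^{t(v,C_i)}-\tfrac12\}\quad\text{for every }v\in\partial C_i,$$

and with all other coordinates in $W$ equal to $qK$. There are $M^{w(\Sigma,\pi)}$ such points. None satisfies (4), so each violates a constraint of $\Pi_{i-1}$.

The segment between any two of them contains a point that satisfies (4). The violators of a constraint form a convex set disjoint from the projection. Thus no constraint is violated by two of these points.

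**Part 2.** By Appendix F, we can choose $i$ and $v\in\partial C_i$ with $t(v,C_i)\ge(t(\Sigma)+1)/2$. Suppose a Boolean combination of inequalities defines the projection, and substitute the fixed coordinates into it.

Let $H$ be one of the $M^{t(v,C_i)}$ hyperplanes for $v$ in (4). If no non-constant form vanishes identically on $H$, choose a point of $H$ in the box at which none of them vanishes. The Boolean combination is constant near that point, whereas (4) is not. So each of these hyperplanes needs its own inequality.

If $G$ has no edge, then $w=t=1$. In this case take $\Pi$ to express $x_1\in\{0,\dots,M-1\}$, and apply both arguments to $\Pi_D$. ∎

## F Proof of Proposition 3.7

The number $\max_i|\partial C_i|$ is the induced width of the ordering, and its minimum over all orderings is $\operatorname{tw}(\Sigma)$ (see Dechter, 1999). Since $1\le t(v,C)\le t(\Sigma)$, both bounds involving treewidth follow.

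**The bound involving $t=t(\Sigma)$.** This is immediate if $G$ has no edge. Otherwise we show that every ordering has an index $i$ and a variable $v\in\partial C_i$ with $t(v,C_i)\ge(t+1)/2$. If $t=1$, take an edge $vx_i$ with $v$ earlier than $x_i$.

If $t\ge2$, take a largest sum tree, and let $v$ be its first variable in the ordering. We split it into two sum trees rooted at $v$. The first is the subtree below $v$.

For the second, delete the proper descendants of $v$, and let $v=u_0,u_1,\dots,u_s$ be the path to the old root. For $r<s$, let the new children of $u_r$ be $u_{r+1}$ and the old siblings of $u_r$. Give $u_s$ no children, and let all other nodes keep theirs. For $r<s$, the node $u_r$ with its new children is the same set as $u_{r+1}$ with its old children. So this is a sum tree.

The sizes of the two trees add up to $t+1$, so one has at least $(t+1)/2$ nodes. Its non-root nodes come after $v$. They are connected in $G$, since the children of the root are pairwise adjacent. They therefore lie in one component of the graph induced by the variables after $v$. That component is some $C_i$, and $v\in\partial C_i$.

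**Finding an ordering.** We use dynamic programming in the style of Arnborg et al. (1987). For connected $C$, define

$$\operatorname{opt}(C)=\max\Big\{\operatorname{cost}(C),\ \min_{u\in C}\ \max_{C'\text{ component of }C\setminus\{u\}}\operatorname{opt}(C')\Big\},$$

where an empty maximum is $0$. The sets $C_i$ of an ordering arise by repeatedly deleting the first variable of a component. Conversely, any such recursion is realised by listing the deleted variables in preorder. Hence $w(\Sigma)$ is the maximum of $1$ and the values of $\operatorname{opt}$ on the components of $G$.

To test whether $w(\Sigma)\le k$, we need only the sets with $|\partial C|\le k$. Each is a component of $G-\partial C$, so there are $N^{O(k)}$ of them. Testing $\operatorname{cost}(C)\le k$ requires only trees with at most $k+1$ nodes. Trying $k=1,2,\dots$ finds an optimal ordering in the stated time. ∎

## G Proof of Theorem 4.1

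We use the notation of Appendix D. Let $g_i$ be the indicator of $B_i$ multiplied by the weights attached to $B_i$. For $y\in\mathbb R^{\partial C_i}$, let $Z_i(y)$ be the integral over $\mathbb R^{C_i}$ of the indicator of $\Gamma_{C_i}$ multiplied by its weights. By Fubini's theorem,

$$Z_i=\int g_i\prod_{j\text{ child of }i}Z_j\;dx_i,\qquad Z=\prod_{i:\ \partial C_i=\emptyset}Z_i.\tag{5}$$

Let $d$ be $D$ plus the sum of the degrees of all the weights. A *chamber* of $C_i$ is a component of the set on which none of its walls vanishes. There are $N^{O(w)}$ chambers, and they can be listed as in Appendix D.

**On each chamber, $Z_i$ is a polynomial of degree at most $d$.** This is the usual argument for parametric polytopes (cf. Clauss and Loechner, 1998).

The forms of $\Gamma_{C_i}$ that avoid $C_i$ are walls up to scale, so their signs are fixed on the chamber. Choose signs for the other forms so that $\Gamma_{C_i}$ is satisfied. The corresponding weak inequalities define a polytope $T(y)\subseteq\mathbb R^{C_i}$, which is bounded because of the variable bounds. Up to null sets, these polytopes partition the domain of integration, and the integrand is a polynomial on each.

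Let $F$ be a set of $|C_i|$ forms that are independent on $C_i$. Their common zero $z_F(y)$ is affine in $y$. For any other form $f$, the function $f(y,z_F(y))$ is a nonzero multiple of the combination belonging to the unique circuit in $F\cup\{f\}$. That combination is a constant or a wall, so its sign is fixed on the chamber.

It follows that the sets $F$ that give vertices of $T(y)$, and the inequalities tight at those vertices, do not depend on $y$. Neither does the face lattice. If $T(y)$ is full-dimensional, subdivide it barycentrically, using the average of the vertices of each face. The resulting simplices have vertices affine in $y$. Their determinants never vanish on the chamber, so they keep their signs. An affine change of variables in each simplex proves the claim.

**Computing the polynomials.** Process $i=D,\dots,1$. Collect the forms of $B_i$ and the walls of the children. Solve each form that contains $x_i$ for $x_i$, obtaining affine functions $\beta(y)$, and remove duplicates.

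In each chamber of $C_i$, choose a rational point $y^*$ at which the remaining collected forms are nonzero and the values $\beta(y^*)$ are distinct. To find one, perturb an interior point by $(\eta,\eta^2,\dots,\eta^{|\partial C_i|})$ for small $\eta$. Each requirement excludes at most $w$ values of $\eta$.

Sort the functions as $\beta_1<\beta_2<\cdots$ at $y^*$. Near $y^*$, the integrand in (5) is a known polynomial $F_s$ between $\beta_s$ and $\beta_{s+1}$, and it vanishes on the two unbounded intervals. Therefore

$$Z_i(y)=\sum_s\int_{\beta_s(y)}^{\beta_{s+1}(y)}F_s(y,x_i)\,dx_i\tag{6}$$

near $y^*$. Both sides are polynomials on the chamber, so (6) holds throughout it. We evaluate (6) symbolically. Every polynomial involved has at most $(d+1)^{w+1}$ monomials.

**Bit lengths.** Let $Q$ be the product of $d!$ and all the denominators in the weights and in the functions $\beta$, over all $i$. Then $\log Q=N^{O(w)}$. By induction, $Q^{(d+2)|C_i|}Z_i$ has integer coefficients on every chamber. Indeed, the children account for $Q^{(d+2)(|C_i|-1)}$, the weights and the antiderivative for one factor $Q$ each, and the substitution of the limits for $Q^d$.

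Let $\|\cdot\|$ be the sum of the absolute values of the coefficients, which is submultiplicative. Choose $E\ge2$ to bound the number of intervals, every $\|\beta\|$, and the norm of every product of weights. We can take $\log E=N^{O(w)}$. Then (6) gives $\|Z_i\|\le E^{(d+3)|C_i|}$ by induction. So all numbers have $N^{O(w)}$ bits, and the total time is $N^{O(w)}$.

Finally, dividing the marginal density of $x_1,\dots,x_i$ by that of $x_1,\dots,x_{i-1}$ gives $g_i\prod_{j\text{ child of }i}Z_j/Z_i$ almost surely. This is the conditional density. ∎

## H Proof of Theorem 4.2

**(a), (b) and (c) are equivalent.** Proposition 3.7 gives (a)⇔(b), and Theorem 3.4 gives (a)⇒(c). Suppose (c) holds with size $O(N^k)$, and fix $\Sigma\in\mathcal C$. The instances of Theorem 3.5 have $N=O(M\log M)$ and need size at least $M^{w(\Sigma)}$. Letting $M\to\infty$ gives $w(\Sigma)\le k$.

**(a) implies (d), (e) and (f).** Find an ordering by Proposition 3.7 and apply Theorems 3.4 and 4.1. The set $\Pi$ is satisfiable exactly when the one-variable set $\Pi_1$ is. Each output of the DRL is an input coordinate or a stored affine function of earlier outputs. Over a common denominator, each step adds only polynomially many bits.

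**(b) implies (g).** We use Collins' theorem (1975) in the following form. For a fixed number of variables, a finite family $\mathcal F\subseteq\mathbb Q[y,u]$ has a projection family $\operatorname{Proj}(\mathcal F)\subseteq\mathbb Q[y]$ computable in polynomial time. Over any connected cell on which $\operatorname{Proj}(\mathcal F)$ has constant signs, the cylinder splits into polynomially many connected cells. Each projects onto the whole base cell, and $\mathcal F$ has constant signs on each. The cells, their signs and algebraic sample points are computable in polynomial time.

Take a depth-first search forest of the graph that joins variables sharing an inequality. Its root-to-leaf paths are sum trees, so its depth is bounded. The variables of an inequality are pairwise adjacent, so they lie on one such path.

Working upwards, let $\mathcal F_u$ consist of the input polynomials whose deepest variable is $u$, together with $\operatorname{Proj}(\mathcal F_{u'})$ for each child $u'$. These are polynomials in $u$ and its ancestors. Working downwards, construct the cells of $u$ over each cell of its parent. As the depth is bounded, this takes polynomial time.

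Now form a finite-domain problem in which each variable chooses one of its cells. Require each chosen cell to lie over the cell chosen by the parent. Require each constraint of $\Pi$ to hold, reading the sign of a polynomial from the cell of its deepest variable.

A real solution selects such cells. Conversely, such cells yield a real solution by choosing values downwards, since each cell projects onto its base. The primal graph of the finite-domain problem is contained in $G$, so it has bounded treewidth. Bucket elimination solves it in polynomial time (Dechter, 1999).

**Each of (e), (f) and (g) implies (d).** For (g) this is immediate. For (e), run the procedure within its time bound, evaluate the layer at the origin, and check the result.

For (f), we use standard bounds for rational linear systems (Schrijver, 1986, Chapters 10 and 13). There is $p=N^{O(1)}$ such that every system made of inequalities of $\Pi$ has two properties. If it is feasible, it has a solution in $[-2^p,2^p]^D$. If it is infeasible, it remains so when each $f\ge0$ is replaced by $f+2^{-p}\ge0$.

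Make this replacement throughout $\Pi$, and add the bounds $|x_i|\le2^{p+1}$. The new instance fits the same schema. It has positive volume exactly when $\Pi$ is satisfiable.

**(d) implies (b) under the stated assumptions.** Suppose $t(\Sigma)$ is unbounded on $\mathcal C$. Deciding whether $0\in A_0+\dots+A_{k-1}$, for finite sets of integers, is $\mathrm W[1]$-hard with parameter $k$ (Downey and Fellows, 1995; Abboud et al., 2014). Given an instance, enumerate $\mathcal C$ until a schema has a sum tree with $k$ nodes. Apply the sum construction and require the root to be $0$. By (d), this is a fixed-parameter algorithm, contradicting $\mathrm{FPT}\ne\mathrm W[1]$.

Suppose instead that treewidth is unbounded. Unless $\mathrm{FPT}=\mathrm W[1]$, binary finite-domain constraint satisfaction is not solvable in polynomial time on any recursively enumerable class of primal graphs of unbounded treewidth (Grohe et al., 2001; Grohe, 2007). Encode each domain as a set of integers. Exclude a pair of values $(\alpha,\beta)$ on an edge $uu'$ by

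$$u\le\alpha-1\ \lor\ u\ge\alpha+1\ \lor\ u'\le\beta-1\ \lor\ u'\ge\beta+1.\tag{7}$$

The result has polynomial size and fits every schema with that primal graph. This again contradicts (d). ∎

## I Proof of Theorem 4.3

Under ETH, there is $\varepsilon>0$ such that 3-colourability of $n$-vertex graphs of maximum degree four cannot be decided in time $O(2^{\varepsilon n})$. This follows from sparsification (Impagliazzo et al., 2001) and the linear-size reductions of Garey et al. (1976). Choose $\delta>0$ with $3^{16\delta}<2^\varepsilon$.

Part 1 is essentially the lower bound for $k$-SUM of Pătraşcu and Williams (2010), combined with the sum construction. We give one reduction that proves both it and part 2.

**Splitting the graph.** Fix $a,b$ with $ab\ge1/\delta$. Divide the vertices into $a$ *rows* of size at most $\lceil n/a\rceil$. For each pair of rows, equal or not, distribute the edges between them as evenly as possible among $b$ *columns*.

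Let $V_{rj}$ be the set of vertices in row $r$ that meet an edge of column $j$. At most $4\lceil n/a\rceil/b+a$ edges of a column meet a given row. Hence

$$|V_{rj}|\le\frac{8n}{ab}+8+2a.$$

Let $M=\max_{r,j}3^{|V_{rj}|}$ and $K=bM$.

**Encoding colourings.** In each row $r$, number the triples $(v,j,j')$ with $j<j'$ and $v\in V_{rj}\cap V_{rj'}$ by $p=0,1,\dots$. Give the colourings $\chi:V_{rj}\to\{0,1,2\}$ distinct indices in $\{0,\dots,M-1\}$, and set

$$\operatorname{code}(\chi)=\operatorname{index}(\chi)+K\sum_p\pm\,5^p\chi(v_p).$$

The sum is over the triples that mention column $j$, and $v_p$ is the vertex of triple $p$. The sign is $+$ if $j$ is the first column of the triple and $-$ if it is the second. The codes of the colourings of $V_{rj}$ are distinct modulo $K$ and have $O(n)$ bits.

Choose one colouring for each column of a row. The sum of their codes is $K\sum_p5^pd_p$ plus an integer in $[0,K-1]$, where $d_p\in\{-2,\dots,2\}$ is the difference between the two colours of $v_p$. The sum therefore lies in $[0,K-1]$ exactly when every $d_p$ is zero, that is, when the colourings agree on their overlaps.

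Let $Y_{rj}$ be the set of codes of the colourings of $V_{rj}$ that are proper on the column-$j$ edges inside row $r$. Reject if some $Y_{rj}$ is empty. The graph is 3-colourable exactly when there are values $y_{rj}\in Y_{rj}$ such that

- $0\le\sum_jy_{rj}\le K-1$ for every row $r$, and
- for all $j$ and $r\ne r'$, the colourings coded by $y_{rj}$ and $y_{r'j}$ are proper on the column-$j$ edges between the two rows.

**Parts 1 and 2.** For part 1, take $a=1$ and $b=t(\Sigma)$. The second condition is then vacuous. Apply the sum construction with the sets $Y_{1j}$ on a largest sum tree, and restrict its root to $[0,K-1]$.

For part 2, use the variables $y_{rj}$ and partial sums $s_{r1}=y_{r1}$ and $s_{rj}=s_{r,j-1}+y_{rj}$. Restrict each $s_{rb}$ to $[0,K-1]$, and express the second condition by (7). Let $\mathcal A$ be generated by the variable sets of the partial-sum equations, and let $\mathcal B$ also contain the pairs $\{y_{rj},y_{r'j}\}$.

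This schema depends only on $a$ and $b$. A sum tree stays inside one row, so $t\le2b$. The sets $\{s_{r,j-1},y_{rj},s_{rj}:1\le r\le a\}$, for $j=1,\dots,b$ and with $s_{r0}$ omitted, form a path decomposition. So $\operatorname{tw}\le3a$.

In both cases, for fixed $a$ and $b$, the instance is built in time $3^{16n/(ab)}n^{O(1)}$, which also bounds its length $N$. An algorithm running in time $O(N^{\delta ab})$ would decide 3-colourability in time $3^{16\delta n}n^{O(1)}=O(2^{\varepsilon n})$, a contradiction.

**Part 3.** Split the class according to whether $t(\Sigma)\ge\sqrt{w/\log w}$, ignoring the schemas of width one. Both subclasses are recursively enumerable, and one of them has unbounded width. If it is the first, the proposed algorithm contradicts part 1 on a single schema of sufficiently large width.

Otherwise, Proposition 3.7 gives $\operatorname{tw}\ge\sqrt{w\log w}$ for the schemas of large width in the second subclass. Hence $\sqrt{w/\log w}=O(\operatorname{tw}/\log\operatorname{tw})$ on that subclass. Marx (2010) proves that, under ETH, binary constraint satisfaction on a recursively enumerable class of graphs of unbounded treewidth cannot be solved in time $g(G)\,N^{o(\operatorname{tw}/\log\operatorname{tw})}$ for any function $g$. The encoding (7) would turn the proposed algorithm into such a solver. ∎
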